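# Structure detection by nucleation: near-optimal free energy from Gibbs sampling with a variable number of clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst-case guarantee is derived for *clustering proximity data by Gibbs sampling*. The objective is the mass-constrained free energy of deterministic annealing, minimized over soft partitionings with any number of clusters. The algorithm is the single-site Gibbs sampler with a Chinese restaurant prior, stopped at a random time and followed by one mean-field update. Fix a positive temperature and an accuracy $\varepsilon$, and let the number $N$ of objects be large. For the shift invariant compactness criterion and every complete symmetric dissimilarity matrix with entries in $[0,1]$, $O(N^2)$ updates bring the expected free energy per object within $\varepsilon$ of its *global* minimum. With a suitably large concentration parameter, $O(N)$ updates suffice. No metric, separation or distributional assumption is needed. The reason is that shift invariance lets a small nucleus attract objects at the same relative rate as a large cluster. Examples show that the sampler can be trapped for an exponential time if either the invariance or the variable number of clusters, with its prior, is given up. The result extends to $K$-means on bounded data in any dimension. It also shows that the collapsed Gibbs sampler for Dirichlet process Gaussian location mixtures yields a nearly maximal likelihood on every large bounded data set of fixed dimension.

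*Keywords:* Clustering; Proximity data; Shift invariance; Gibbs sampling; Deterministic annealing; Dirichlet process

## 1. Introduction

Clustering by optimization requires a cost function and an algorithm which minimizes it. For *proximity data*, where only pairwise dissimilarities are known, Puzicha, Hofmann and Buhmann [1] have treated both requirements. Their invariance and robustness axioms select a criterion which weights the average dissimilarity in each cluster by the cluster size. They minimize it by Gibbs sampling [2] and by mean-field annealing [3], two methods which lower a *free energy* at a computational temperature $T$. From experiments they conclude that the solutions are usually close to optimal.

This conclusion has little theoretical support. The classical convergence theorems for annealing [2,4] give no polynomial time bound. Exponential lower bounds are known for other combinatorial problems [5], and the Gibbs sampler for Gaussian mixtures can mix very slowly [6]. Moving one object at a time is commonly regarded as too weak to create a missing cluster, which is the motivation for split-merge moves [7]. Two questions therefore remain: (i) whether a single-site sampler can reach the global minimum of the free energy in polynomial time on arbitrary data, and (ii) whether the axioms for the cost function have any bearing on this.

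In this paper both questions are answered affirmatively, up to a fixed additive error per object, for bounded dissimilarities and any fixed $T>0$. We use the *mass-constrained* free energy [8–10], in which the temperature controls the resolution and the number of clusters is free. Shift invariance makes the cost of a cluster homogeneous of degree one in its members. Together with two regularity conditions, this property defines the class of *extensive* criteria (Section 2). For every such criterion, the Gibbs sampler with a Chinese restaurant prior spends most of its time at partitions which are nearly optimal after one mean-field update (Section 3). Roughly speaking, a poor partition always admits a nucleus of bounded size whose further growth is favorable. Consequences for hard partitionings and for Bayesian mixture models are drawn in Section 4.

The sampler is standard in Bayesian statistics [11], and its prior has been combined with distance data before [12]. The convex duality for an unlimited number of clusters is also classical [9,13]. It underlies global convergence results for gradient flows in the limit of infinitely many particles [14,15]. Moreover, additive approximation schemes for dense problems can be designed by sampling and enumeration [16]. Our contribution is a finite-time guarantee for the ordinary single-site chain, and we know of no earlier one for arbitrary data. The proof uses the *locally stationary distributions* of Liu et al. [17], which have been applied to independent sets and to planted models [17,18]. They are combined with a flow argument in the style of Ref. [19] and with a leave-one-out identity of the kind used in Ref. [20]. The new ingredient is the nucleation inequality of Proposition 3.

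## 2. Extensive clustering criteria

Denote by $V=\{1,\dots,N\}$ the set of objects. A partition $P$ is a set of $|P|$ non-empty unlabeled clusters, and $P-i$ is obtained from $P$ by deleting object $i$. A cluster $C$ has the indicator vector $\mathbf 1_C$ and the *composition* $u_C=\mathbf 1_C/|C|$, which belongs to the simplex $\Delta$ of probability vectors on $V$. We write $u=u_V$, and $\mathrm{KL}$ for relative entropy. All criteria have the form

$$\mathcal H(P)=\sum_{C\in P}h(C).$$

The *Gibbs field* of a cluster $C$ at an object $i\notin C$ is $g_i(C)=h(C\cup\{i\})-h(C)$.

### 2.1. Homogeneity axioms

Let $\mathbf D$ be a symmetric dissimilarity matrix. Denote by $D_C$ the average of $D_{ij}$ over pairs of distinct objects in $C$, and put $D_C=D_V$ for singletons. Suppose that $h(C)=\omega(|C|)D_C$. Shifting all dissimilarities by $s$ then adds $s\sum_C\omega(|C|)$ to the costs. The shift invariance axiom of Ref. [1] demands that this be $Ns$. Imposed on partitions with any number of clusters, it forces $\omega(n)=n$, and hence the criterion

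$$\mathcal H^{\rm pc1}(P)=\sum_{C\in P}|C|\,D_C .\tag{1}$$

At a given composition, the cost of a cluster is thus proportional to its size. The following definition retains this property and does not require additivity over pairs.

**Definition 1** (Extensive criterion). $\mathcal H$ is *extensive with constant $L$* if there is a continuously differentiable function $c$ on $\mathbb R_+^N\setminus\{0\}$, with gradient $\gamma=(\gamma_i)$, which fulfills the following axioms:

**Axiom 1** (Homogeneity). $c(\lambda a)=\lambda c(a)$ for all $a$ and all $\lambda>0$.

**Axiom 2** (Bounded influence). For all $i$ and all $q,q'\in\Delta$:
$$|\gamma_i(q)|\le L,\qquad |\gamma_i(q)-\gamma_i(q')|\le L\|q-q'\|_1 .$$

**Axiom 3** (Field approximation). $|h(\{i\})|\le L$ for all $i$, and for all non-empty $C$ and $i\notin C$:
$$|g_i(C)-\gamma_i(u_C)|\le L/|C| .$$

By Axiom 1, $\gamma$ depends only on the composition, and Euler's identity $c(q)=q\cdot\gamma(q)$ holds. Axiom 2 is a quantitative robustness requirement. Axiom 3 identifies $\gamma$ as the mean-field version of $g$.

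Unless stated otherwise, dissimilarities are shifted and scaled to lie in $[0,1]$, and $D_{ii}=0$. Temperatures and errors are therefore measured in units of the data range.

**Proposition 1.** *The criterion $\mathcal H^{\rm pc1}$ is extensive with $L=4$ and $c(a)=a^t\mathbf Da/\sum_ia_i$. The $K$-means criterion for points of diameter at most one, in any dimension, is extensive with $L=4$.*

### 2.2. Mass-constrained free energy

A *soft assignment* is a non-negative matrix $p=(p_{i\nu})$ with $N$ rows, each of which sums to one, and with finitely many non-zero columns. Cluster $\nu$ has the mass $\bar p_\nu=\frac1N\sum_ip_{i\nu}$ and the composition $q_\nu=(p_{i\nu}/N\bar p_\nu)_{i\in V}$.

**Definition 2** (Free energy). The free energy per object at temperature $T$ is

$$\mathcal F_T(p)=\sum_\nu\bar p_\nu\,\big[c(q_\nu)+T\,\mathrm{KL}(q_\nu\|u)\big].\tag{2}$$

Its infimum over all soft assignments, with any number of clusters, is denoted by $\mathcal F_T^*$.

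The first part of Eq. (2) is the clustering cost. The second part is $T$ times the mutual information between objects and labels. This is the objective of mass-constrained deterministic annealing [8,9] and, for proximity data, of information-based clustering [10].

Let $\mathcal H_K^*$ be the minimum of $\mathcal H^{\rm pc1}$ over partitions with $K$ clusters. Since $c(\mathbf 1_C)\le h(C)$ for this criterion,

$$N\mathcal F_T^*\le\min_K\ \big(\mathcal H_K^*+TN\log K\big).\tag{3}$$

The right-hand side is the complexity-penalized cost by which the levels of a hierarchy are selected in Ref. [1].

Although $\mathcal F_T$ has poor local minima, global optimality can be certified. For a vector $\ell\in\mathbb R^N$ of object prices, with mean $\bar\ell$, define the *nucleation gain*

$$\Gamma(\ell)=\max_{q\in\Delta}\ \big[q\cdot\ell-c(q)-T\,\mathrm{KL}(q\|u)\big].\tag{4}$$

It is the largest saving per object that a new cluster can offer at these prices.

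**Proposition 2.** *For every $\ell\in\mathbb R^N$, $\ \bar\ell\le\mathcal F_T^*+\Gamma(\ell)$.*

This is the analogue of Lindsay's gradient condition for mixture likelihoods [13]. Proofs of all statements are given in the Appendix.

## 3. Optimization by Gibbs sampling

### 3.1. The sampler

For a *concentration parameter* $\alpha>0$, assign to each partition $\rho$ of a subset of $V$ the weight

$$w(\rho)=\prod_{C\in\rho}\alpha\,(|C|-1)!\;e^{-h(C)/T}.\tag{5}$$

The Gibbs distribution $\pi$ on partitions of $V$ is proportional to $w$. It is the Chinese restaurant prior multiplied by $e^{-\mathcal H/T}$.

An *update* removes a uniformly chosen object $i$ and reinserts it into $\rho=P-i$. It joins $C\in\rho$ with weight $|C|e^{-g_i(C)/T}$, or opens a new cluster with weight $\alpha e^{-h(\{i\})/T}$. The normalization is

$$W_i(\rho)=\alpha e^{-h(\{i\})/T}+\sum_{C\in\rho}|C|\,e^{-g_i(C)/T}.\tag{6}$$

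The transition matrix for a given object $i$ is denoted by $R_i$. It is reversible with respect to $\pi$. A *sweep* consists of $N$ updates.

A soft assignment $p(P)$ is read off from a partition by one mean-field update,

$$p_{iC}(P)=\frac{|C|\,e^{-\gamma_i(u_C)/T}}{Z_i(P)},\qquad Z_i(P)=\sum_{C\in P}|C|\,e^{-\gamma_i(u_C)/T}.\tag{7}$$

### 3.2. Global optimality

**Theorem 1.** *For all $\varepsilon,T,L>0$ there are constants $\delta\in(0,1]$, $A$ and $N_0$ with the following property. Let $N\ge N_0$, let $\mathcal H$ be extensive with constant $L$, and let $1/N\le\alpha\le\delta N$. Start the sampler $(P_s)$ with all objects in one cluster. If $t\ge AN^2/\alpha$ and $s$ is uniformly distributed in $\{0,\dots,t-1\}$, then*

$$\mathbf E\,\mathcal F_T\big(p(P_s)\big)\le\mathcal F_T^*+\varepsilon .\tag{8}$$

*The same holds for every initial partition if $t\ge AN^2\log N/\alpha$.*

We point out four consequences.

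1. The excess over $\mathcal F_T^*$ is non-negative. By Markov's inequality, it is at most $\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$.
2. From the one-cluster start, $O(N)$ sweeps suffice for $\alpha=1$. For $\alpha=\delta N$ the number of sweeps is independent of $N$.
3. For the criteria of Proposition 1, the constants depend on $\varepsilon$ and $T$ only. They involve neither a dimension nor the number of groups in the data.
4. The initial partition may be arbitrary. The guarantee therefore holds at each stage of a cooling schedule with sufficiently long stages, also across discontinuous phase transitions.

The constants obtained from the proof are large, and rapid mixing is not asserted.

### 3.3. Nucleation

A partition determines prices through the normalizations of the sampler,

$$\ell_i(P)=-T\log\frac{W_i(P-i)}{N}.\tag{9}$$

Let $\mathcal B_\varepsilon$ be the set of partitions with $\Gamma(\ell(P))>\varepsilon$, and define the Dirichlet form

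$$\mathcal E(f)=\sum_{i=1}^N\sum_{P,P'}\pi(P)R_i(P,P')\,\big(f(P)-f(P')\big)^2 .$$

**Proposition 3** (Nucleation inequality). *For all $\varepsilon,T,L>0$ there are $A_1$ and $N_1$ such that, for $N\ge N_1$ and $1/N\le\alpha\le N$, every extensive criterion with constant $L$ and every real function $f$ satisfy*

$$\sum_{P\in\mathcal B_\varepsilon}\pi(P)f(P)^2\le\frac{A_1}{\alpha}\,\mathcal E(f)+\frac1N\sum_P\pi(P)f(P)^2 .\tag{10}$$

Inequality (10) excludes metastable subsets of $\mathcal B_\varepsilon$, however small their probability under $\pi$ may be. It is proved by drawing objects from the maximizer $q$ in Eq. (4) and moving them one by one into a new cluster. By homogeneity, the saving per object is the same for a small sample from $q$ as for a macroscopic cluster. After a barrier whose height is independent of $N$, the total weight of the partitions reached grows geometrically.

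By Proposition 2, the mean price outside $\mathcal B_\varepsilon$ is at most $\mathcal F_T^*+\varepsilon$. It remains to show that the assignment (7) attains this price. For a distribution $\mu$ on partitions put

$$\tau(\mu)=\frac1N\sum_i\|\mu-\mu R_i\|_{\rm TV}.$$

**Proposition 4** (Self-consistency). *Let $\mathcal H$ be extensive with constant $L$, $N\ge4$ and $\alpha\le N$. For every $\mu$ and every integer $m_0\ge1$,*

$$\mathbf E_\mu\mathcal F_T(p(P))\le\mathbf E_\mu\bar\ell(P)+B\Big(\frac{\alpha+\mathbf E_\mu|P|}{N}+\tau(\mu)\Big),\tag{11}$$

$$\frac{\mathbf E_\mu|P|}{N}\le\frac1{m_0}+B_{m_0}\Big(\frac{\alpha+1}{N}+\tau(\mu)\Big).\tag{12}$$

*Here $B$ depends only on $T,L$, and $B_{m_0}$ only on $T,L,m_0$.*

Theorem 1 follows because both $\mathcal E(\sqrt{\mu/\pi})/\alpha$ and $\tau(\mu)$ are small for the time-averaged law $\mu$ of the sampler.

### 3.4. Metastability of related schemes

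The conclusion of Theorem 1 is not a general property of annealing.

**Proposition 5.** (a) *Let the objects form $256$ groups of equal size, with dissimilarity $0$ within and $1$ between groups, and consider $\mathcal H^{\rm pc1}$. For every $T\ge1/32$, each soft assignment with identical rows is a local minimum of $\mathcal F_T$ for its number of clusters. Its value is $255/256$, whereas $\mathcal F^*_{1/32}<1/5$.*

(b) *For the same data, fix $K\ge2$. Consider the single-site Gibbs sampler for the distribution proportional to $\exp(-\mathcal H^{\rm pc1}/T)$ on $\{1,\dots,K\}^N$, at $T=1/32$ and with a uniformly random start. There is $\kappa>0$ such that, for large $N$, with probability at least $1-e^{-\kappa N}$ its costs stay above $0.99N$ for $e^{\kappa N}$ updates.*

(c) *Let $N$ be divisible by $8$, and let the objects form two equal groups, with dissimilarity $-2$ within and $1$ between groups. Run the sampler of Section 3.1 with $\alpha=1$ from the one-cluster state, for the graph partitioning criterion $h(C)=\frac1N\sum_{i\ne j\in C}D_{ij}$. With probability at least $1-tNe^{-N/(16T)}$, the costs exceed those of the partition into the two groups by at least $N/2$ throughout the first $t$ updates.*

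Parts (a) and (b) are instances of the metastability known from mean-field Potts models [21]. They show that neither tracking a local minimum nor sampling with equally weighted labels can replace nucleation. In part (c) new clusters are available, but the criterion is not shift invariant and a small cluster exerts only a small field. The sampler then misses even two perfectly separated groups.

## 4. Applications

### 4.1. Hard partitionings of proximity data

The assignment $p(P)$ may contain many nearly identical clusters. It can be reduced to a hard partition whose number of clusters is independent of $N$. Draw clusters $C_1,\dots,C_{K'}$ independently with probabilities $\bar p_C$. Then give each object $i$, independently, the label $k$ with probability proportional to $q_{C_k}(i)$.

**Corollary 1.** *Consider $\mathcal H^{\rm pc1}$ in the setting of Theorem 1, and let $K'=\lceil16e^{6/T}/\varepsilon^2\rceil$. For $N$ large in terms of $\varepsilon$ and $T$, the partition $\hat P$ obtained from $p(P_s)$ satisfies*

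$$\mathbf E\,\mathcal H^{\rm pc1}(\hat P)\le\min_K\ \big(\mathcal H_K^*+TN\log K\big)+2\varepsilon N .$$

For a given $K\ge2$, the choice $T=\varepsilon/\log K$ yields expected costs of at most $\mathcal H_K^*+3\varepsilon N$ with $O(K^{6/\varepsilon}/\varepsilon^2)$ clusters.

### 4.2. Dirichlet process mixtures

Let $x_1,\dots,x_N\in\mathbb R^d$ and let $\varphi$ be the standard Gaussian density. Choose $T=1$ and

$$h(C)=-\log\int\prod_{i\in C}\varphi(x_i-\theta)\ \mathcal N(d\theta;0,\sigma^2\mathbf I).$$

Then $\pi$ is the posterior of a Dirichlet process mixture, and our chain is its collapsed Gibbs sampler (Algorithm 3 of Ref. [11], with random scan). Associate with a partition the mixture density

$$\hat f_P(x)=\sum_{C\in P}\bar p_C\,\varphi(x-\theta_C),\qquad\theta_C=\sum_iq_C(i)\,x_i .$$

It results from one EM step applied to the centroids and sizes of the clusters.

**Corollary 2.** *Fix $d$ and $R,\sigma,\alpha,\varepsilon>0$. There is $A'$ such that, for all large $N$ and all data with $\|x_i\|\le R$, the following holds. If the sampler starts from one cluster, $t\ge A'N^2$, and $s$ is uniform in $\{0,\dots,t-1\}$, then*

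$$\mathbf E\,\frac1N\sum_i\log\hat f_{P_s}(x_i)\ \ge\ \sup_f\frac1N\sum_i\log f(x_i)-\varepsilon .$$

*The supremum is taken over all finite location mixtures of $\varphi$, with any number of components.*

The data need not be generated by the model.

## 5. Conclusion

We have shown that shift invariance, which was introduced as a modeling principle, also has an algorithmic consequence. It makes cluster costs homogeneous, and a Gibbs sampler which may open clusters can then leave every poor state through a nucleus of bounded size. At fixed temperature and accuracy, and for all large bounded proximity matrices, this gives a polynomial-time guarantee relative to the global minimum of the free energy. It also separates stochastic sampling from the tracking of local minima. The theory does not cover a prescribed number of clusters, the limit $T\to0$, or sparse proximity matrices, on which a small nucleus sees almost no data. Whether a polylogarithmic number of sweeps suffices for constant $\alpha$ is left open.

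## Appendix

Throughout, $B$ denotes constants which depend only on $T$ and $L$ and may change from line to line. The unit vectors of $\mathbb R^N$ are denoted by $e_i$.

**Proof of Proposition 1.** The function $c$ is homogeneous, and on $\Delta$

$$\gamma_i(q)=2(\mathbf Dq)_i-q^t\mathbf Dq\in[-1,2].$$

This function is $4$-Lipschitz with respect to $\|\cdot\|_1$. For $\mathcal H^{\rm pc1}$ and every non-empty $C$, a direct calculation gives $g_i(C)=2(\mathbf Du_C)_i-D_C$. Hence $g_i(C)-\gamma_i(u_C)=-D_C/|C|$, which proves Axiom 3.

For $K$-means, $D_{ij}=\|x_i-x_j\|^2$ and $h(C)=c(\mathbf 1_C)/2$. Thus $g_i(C)$ is an average of $\gamma_i/2$ over compositions within distance $2/|C|$ of $u_C$. The axioms hold for $c/2$. □

**Proof of Proposition 2.** Every cluster of a soft assignment satisfies

$$c(q_\nu)+T\,\mathrm{KL}(q_\nu\|u)\ge q_\nu\cdot\ell-\Gamma(\ell).$$

Average with the weights $\bar p_\nu$ and use $\sum_\nu\bar p_\nu q_\nu=u$. □

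Eq. (7) will also be used for partitions $\rho$ of subsets of $V$. It then defines $Z_j(\rho)$ and $p_{jC}(\rho)$ for all $j\in V$.

**Lemma A.1.** *Let $\mathcal H$ be extensive and $\alpha\le N$.*

(a) *Let $\rho$ partition a set of at least $N/2$ objects. Then $W_i(\rho)$, for $i$ outside this set, and $Z_j(\rho)$, for all $j$, lie in $[N/B,BN]$. Both change by at most $B$ if one object is deleted from $\rho$. Corresponding cluster terms of $W_i(\rho)$ and $Z_i(\rho)$ differ by at most $B$.*

(b) *$h(C)\le c(\mathbf 1_C)+B(1+\log|C|)$ for every cluster $C$.*

(c) *If $i_1,\dots,i_m$ are independent with law $q$, then $\mathbf E\,c(\sum_ke_{i_k})\le m\,c(q)+4L$.*

**Proof.** (a) All fields are bounded by $2L$, which gives the first claim. Adding an object to a cluster of size $n\ge1$ changes its composition by at most $2/n$. It therefore changes its fields $\gamma$ and $g$ by at most $4L/n$, and its terms in $W_i$ and $Z_j$ by at most $B$. The term of a singleton is itself at most $B$. The last claim follows from Axiom 3.

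(b) The increment $c(\mathbf 1_C+e_i)-c(\mathbf 1_C)$ differs from $\gamma_i(u_C)$ by at most $2L/|C|$, and hence from $g_i(C)$ by at most $3L/|C|$. Build up the cluster one object at a time, starting from $|h(\{i\})-c(e_i)|\le2L$.

(c) With $\hat q=\frac1m\sum_ke_{i_k}$,

$$c(\hat q)-c(q)=\frac1m\sum_{k=1}^m\int_0^1(e_{i_k}-q)\cdot\gamma\big(q+s(\hat q-q)\big)\,ds .$$

In the $k$th term replace $\hat q$ by $\hat q+(q-e_{i_k})/m$. This changes the integrand by at most $4L/m$. The new vector lies in $\Delta$ and is independent of $i_k$, so the new integrand has expectation zero. Multiply by $m$ and use homogeneity. □

**Proof of Proposition 3.** Put $M=\lceil8T\varepsilon^{-1}\log N\rceil$. We construct a random path of length $M$ from every $P\in\mathcal B_\varepsilon$ and bound the load which these paths put on the transitions.

*Choice of the nucleus.* Fix $P\in\mathcal B_\varepsilon$, write $\ell=\ell(P)$, and let $q$ be a maximizer in Eq. (4). By Lemma A.1(a), $|\ell_i|\le B$ and $\Gamma(\ell)\le B$. All entries of $q$ are positive, because the entropy has infinite slope at the boundary of $\Delta$.

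Put $a_i=T\log(Nq_i)-\ell_i$. Stationarity shows that $a_i+\gamma_i(q)$ does not depend on $i$. By Euler's identity, its value is $q\cdot a+c(q)=-\Gamma(\ell)$. Consequently

$$|a_i|\le B,\qquad q_i=\frac{e^{a_i/T}}{W_i(P-i)}\le\frac BN,\qquad q\cdot a+c(q)<-\varepsilon .\tag{A.1}$$

Draw $i_1,\dots,i_M$ independently from $q$, and let

$$S_m=\sum_{k\le m}a_{i_k}+c\Big(\sum_{k\le m}e_{i_k}\Big).$$

By Lemma A.1(c), $\mathbf ES_m\le-\varepsilon m+4L$. Changing one draw changes $S_m$ by at most $B$. The bounded differences inequality [22] therefore gives $\Pr(S_m>\mathbf ES_m+z)\le\exp(-2z^2/(mB^2))$ for $z>0$. For $y>0$ it follows that

$$\Pr\big(S_m>4L+y-\tfrac34\varepsilon m\big)\le\exp\Big(-\frac{\varepsilon^2m/8+\varepsilon y}{B^2}\Big).$$

Choose $y=y(\varepsilon,T,L)$ so that these bounds sum to at most $1/4$ over all $m\ge1$. The probability of a repeated draw is at most $BM^2/N$, which is at most $1/4$ for large $N$.

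By Lemma A.1(b), there is thus a constant $b=b(\varepsilon,T,L)$ such that, with probability at least $1/2$, the draws are distinct and the sets $C_m=\{i_1,\dots,i_m\}$ satisfy

$$\sum_{i\in C_m}a_i+h(C_m)\le b-\varepsilon m/2\qquad(1\le m\le M).$$

Denote by $\Pr_P$ the law of the sequence conditioned on this event. By (A.1), every tuple of $m$ distinct objects, with underlying set $C$, satisfies

$$\Pr\nolimits_P(\text{the sequence begins with }i_1,\dots,i_m)\le\frac{2\,e^{(b-\varepsilon m/2-h(C))/T}}{\prod_{k=1}^mW_{i_k}(P-i_k)} .\tag{A.2}$$

Let $P^{(m)}$ be obtained from $P$ by moving the objects of $C_m$ into a new cluster, and put $P^{(0)}=P$. The partitions $P^{(m-1)}$ and $P^{(m)}$ agree after deletion of $i_m$. Denote by $\Lambda$ the measure on pairs (partition, sequence) given by $\pi(P)\Pr_P$ for $P\in\mathcal B_\varepsilon$.

*Load of a transition.* We claim that, for all $m\le M$ and all $i,P',P''$,

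$$\Lambda\big(i_m=i,\ P^{(m)}=P',\ P^{(m-1)}=P''\big)\le\kappa_m\,\pi(P')R_i(P',P''),\qquad\kappa_m=\frac4\alpha\,e^{(b-\varepsilon m/2)/T}.\tag{A.3}$$

Assume that the left-hand side is positive. The cluster $C$ of $i$ in $P'$ must be $C_m$. Let $\rho=P'\setminus\{C\}$, and let $\rho_0$ be the restriction of $P''$ to $(V\setminus C)\cup\{i\}$. Every contributing partition $P$ has the restriction $\rho_0$ on this set.

Fix one of the $(m-1)!$ orderings $i_1,\dots,i_{m-1}$ of $C\setminus\{i\}$. Insert these objects successively into $\rho_0$ by the rule of the sampler. An extension $P$ of $\rho_0$ determines the intermediate partitions $\rho_1,\dots,\rho_{m-1}=P$. The probabilities of all outcomes sum to one:

$$\sum_{P\text{ extends }\rho_0}\ \frac{w(P)}{w(\rho_0)\prod_{k<m}W_{i_k}(\rho_{k-1})}=1 .$$

The partition $\rho_{k-1}$ arises from $P-i_k$ by at most $M$ deletions. Likewise, both $P-i$ and $P'-i$ reduce to $\rho$ by at most $M$ deletions. By Lemma A.1(a), the corresponding normalizations agree up to factors $e^{BM/N}$. Since $e^{BM^2/N}\le2$ for large $N$,

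$$\sum_{P\text{ extends }\rho_0}\ \frac{w(P)}{\prod_{k\le m}W_{i_k}(P-i_k)}\le\frac{2\,w(\rho_0)}{W_i(P'-i)} .\tag{A.4}$$

On the other hand,

$$w(P')=w(\rho)\,\alpha\,(m-1)!\,e^{-h(C)/T},\qquad R_i(P',P'')=\frac{w(\rho_0)}{w(\rho)\,W_i(P'-i)} .$$

By (A.2) and (A.4), each ordering contributes at most $\kappa_m\pi(P')R_i(P',P'')/(m-1)!$. This proves (A.3).

*Summation along the path.* Summing (A.3) over $i$ and $P''$ gives $\Lambda(P^{(M)}=P')\le N\kappa_M\pi(P')$. Apply the triangle inequality in $L^2(\Lambda)$ to

$$f(P)=f(P^{(M)})+\sum_{m=1}^M\big[f(P^{(m-1)})-f(P^{(m)})\big].$$

Together with (A.3), this yields

$$\Big(\sum_{\mathcal B_\varepsilon}\pi f^2\Big)^{1/2}\le\Big(N\kappa_M\sum\pi f^2\Big)^{1/2}+\mathcal E(f)^{1/2}\sum_{m=1}^M\kappa_m^{1/2}.$$

The choice of $M$ and the bound $\alpha\ge1/N$ give $N\kappa_M\le4e^{b/T}N^{-2}$, which is at most $1/(2N)$ for large $N$. The last sum is geometric, so its square is at most $A_1/(2\alpha)$ for some $A_1=A_1(\varepsilon,T,L)$. Squaring proves Eq. (10). □

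**Proof of Proposition 4.** Let $\rho$ be a partition of $V$ or of some $V\setminus\{i\}$. For $C\in\rho$, denote by $q_C$ the composition of the corresponding column of $p(\rho)$. Define the vectors

$$\phi_C=\int_0^1\gamma\big(u_C+s(q_C-u_C)\big)\,ds-\gamma(u_C),\qquad\xi_C^\rho=\phi_C-(u_C\cdot\phi_C)\,\mathbf 1_V .$$

Then $\|\xi_C^\rho\|_\infty\le4L$ and $u_C\cdot\xi_C^\rho=0$. Euler's identity gives

$$c(q_C)-q_C\cdot\gamma(u_C)=(q_C-u_C)\cdot\phi_C=q_C\cdot\xi^\rho_C .\tag{A.5}$$

For $p=p(P)$, the information term in Eq. (2) equals $\frac TN\sum_{i,C}p_{iC}\log(p_{iC}/\bar p_C)$. It does not decrease if the probability vector $(\bar p_C)$ is replaced by $(|C|/N)$. Inserting Eqs. (7) and (A.5), we obtain

$$\mathcal F_T(p(P))\le-\frac TN\sum_i\log\frac{Z_i(P)}N+\frac1N\sum_iY_i(P),\qquad Y_i(P)=\sum_{C\in P}p_{iC}\,\xi_C^P(i).\tag{A.6}$$

By Lemma A.1(a), $|Z_i(P)-W_i(P-i)|\le B(\alpha+|P|)$. The first term in (A.6) is therefore at most $\bar\ell(P)+B(\alpha+|P|)/N$.

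To bound the second term, let $C(i)$ be the cluster of $i$ in $P$, and identify the clusters of $P-i$ with those of $P$. The entry $q_C(j)$ is proportional to $e^{-\gamma_j(u_C)/T}/Z_j$. Deleting $i$ changes every $\log Z_j$ by at most $B/N$. It changes $u_C$ only for $C=C(i)$, and then by at most $2/|C|$. Axiom 2 now implies

$$\|\xi_C^{P-i}-\xi_C^P\|_\infty\le\begin{cases}B/N&\text{if }C\ne C(i),\\ B/|C|&\text{if }C=C(i),\ |C|\ge2.\end{cases}\tag{A.7}$$

Define $X_i(P)=\xi^{P-i}_{C(i)}(i)$, with $X_i(P)=0$ if $i$ is a singleton. Since $\sum_{i\in C}\xi_C^P(i)=0$ for every cluster, (A.7) gives

$$\Big|\sum_iX_i(P)\Big|\le B|P| .\tag{A.8}$$

Let $r_{iC}$ be the probability that an update of $i$ inserts it into $C\in P-i$. The update leaves $P-i$ unchanged, so

$$(R_iX_i)(P)=\sum_{C\in P-i}r_{iC}\,\xi_C^{P-i}(i).$$

Lemma A.1(a) gives $\sum_C|r_{iC}-p_{iC}|\le B(\alpha+|P|)/N$ and $p_{iC}\le B|C|/N$. With (A.7) it follows that

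$$|Y_i(P)-(R_iX_i)(P)|\le B(\alpha+|P|)/N .\tag{A.9}$$

Finally, $|\mathbf E_\mu R_iX_i-\mathbf E_\mu X_i|\le8L\|\mu-\mu R_i\|_{\rm TV}$. Averaging over $i$ and using (A.6), (A.8) and (A.9) proves Eq. (11).

For Eq. (12), let $s_m$ be the expected fraction of objects which belong to clusters of size $m$. After an update of $i$, this object is a singleton with probability at most $B\alpha/N$. It lies in a cluster of size $m\ge2$ with probability at most $B/N$ times the number of objects in clusters of size $m-1$ of $P-i$. That number exceeds the corresponding number for $P$ by at most $m$. Comparing $\mu$ with $\mu R_i$ and averaging over $i$ gives

$$s_1\le B\alpha/N+\tau(\mu),\qquad s_m\le B(s_{m-1}+m/N)+\tau(\mu).$$

The claim follows by induction on $m$ and from

$$\mathbf E_\mu|P|/N=\sum_ms_m/m\le1/m_0+\sum_{m\le m_0}s_m .\qquad\square$$

**Proof of Theorem 1.** We begin with the dissipation argument of Ref. [17]. Put

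$$\eta(\mu)=\sum_i\mathrm{KL}(\mu\|\mu R_i).$$

The chain rule gives $\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu\|\mu R_i)+\mathrm{KL}(\mu R_i\|\pi)$. By convexity, one update therefore lowers the relative entropy with respect to $\pi$ by at least $\eta/N$. The function $\eta$ is convex as well. Hence the law $\mu$ of $P_s$, which is the average of the first $t$ laws of the chain, satisfies

$$\eta(\mu)\le\frac Nt\,\log\frac1{\pi(P_0)} .$$

All costs are bounded in absolute value by $2LN$. For $\alpha\le N$, the one-cluster state has prior probability $\prod_{k<N}k/(k+\alpha)\ge4^{-N}$, so that $\log(1/\pi(P_0))\le BN$. For $1/N\le\alpha\le N$, every partition has prior probability at least $(2N^2)^{-N}$, so that $\log(1/\pi(P_0))\le BN\log N$. In both cases of the theorem we obtain

$$\eta(\mu)\le B\alpha/A .$$

By the inequalities of Pinsker and Cauchy–Schwarz,

$$\tau(\mu)\le\sqrt{\eta(\mu)/(2N)}\le\sqrt{B\delta/A}.$$

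Let $f=\sqrt{\mu/\pi}$. The $i$th term of $\mathcal E(f)$ is twice the expected conditional variance of $f$ under $\pi$, given $P-i$. The function $\sqrt{\mu R_i/\pi}$ depends only on $P-i$. This term is therefore at most

$$2\sum_P\Big(\sqrt{\mu(P)}-\sqrt{\mu R_i(P)}\Big)^2\le2\,\mathrm{KL}(\mu\|\mu R_i).$$

Thus $\mathcal E(f)\le2\eta(\mu)$. Proposition 3, applied with $\varepsilon/2$, yields

$$\mu(\mathcal B_{\varepsilon/2})\le\frac{BA_1}{A}+\frac1N .$$

Since $\Gamma(\ell(P))\le B$ for all $P$, Proposition 2 gives

$$\mathbf E_\mu\bar\ell\le\mathcal F_T^*+\varepsilon/2+B\,\mu(\mathcal B_{\varepsilon/2}).$$

Combining this with Proposition 4, and enlarging $B_{m_0}$, we arrive at

$$\mathbf E_\mu\mathcal F_T(p(P))\le\mathcal F_T^*+\frac\varepsilon2+\frac B{m_0}+\frac{BA_1}A+B_{m_0}\Big(\delta+\frac1N+\sqrt{\frac\delta A}\Big).$$

Choose first $m_0$ large, then $\delta$ small, and finally $A$ and $N_0$ large. □

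**Proof of Proposition 5.** We use that a Markov chain with stationary law $\pi$, started at $x$, lies in a set $S$ at any given time with probability at most $\pi(S)/\pi(x)$.

(a) Let $a\in\mathbb R^{256}$ be the vector of group masses of a composition $q$, and let $\bar a$ be the uniform vector. Then

$$c(q)=\tfrac{255}{256}-\|a-\bar a\|_2^2 .$$

If all entries of $a$ are at most $2/256$, data processing and Taylor's formula give

$$\mathrm{KL}(q\|u)\ge\mathrm{KL}(a\|\bar a)\ge64\,\|a-\bar a\|_2^2 .$$

For $T\ge1/32$, every assignment near one with identical rows thus satisfies

$$\mathcal F_T(p)\ge\tfrac{255}{256}+\sum_\nu\bar p_\nu\|a_\nu-\bar a\|_2^2 .\tag{A.10}$$

Identical rows give the value $255/256$. At $T=1/32$, the partition into the groups has free energy $(\log256)/32<1/5$.

(b) The table which records the fraction of objects for each group and label is itself a Markov chain. It has polynomially many states and moves by $O(1/N)$ per update. By Stirling's formula, its stationary weights are proportional to $\exp(-N\Phi/T+O(\log N))$, where

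$$\Phi=\sum_\nu\bar p_\nu\big[\tfrac{255}{256}-\|a_\nu-\bar a\|_2^2+T\,\mathrm{KL}(a_\nu\|\bar a)\big]+T\sum_\nu\bar p_\nu\log(K\bar p_\nu).$$

By the estimate leading to (A.10), the uniform table is a strict local minimum of $\Phi$. Call its value $\Phi_0$.

Choose a small ball around this table in which the costs exceed $0.99N$, and near whose boundary $\Phi\ge\Phi_0+2\kappa'$ for some $\kappa'>0$. Except with exponentially small probability, the initial table lies in the ball and has $\Phi\le\Phi_0+\kappa'$. The probability of then reaching the boundary within $t$ updates is at most $tN^{O(1)}e^{-\kappa'N/T}$. This proves the claim.

(c) Including diagonal entries $D_{ii}=-2$ changes all costs by the same constant. Every row of $\mathbf D$ then sums to $-N/2$. The one-cluster state has costs $-N/2$, and the partition into the two groups has costs $-N$.

Suppose that $\theta N$ objects lie outside a largest cluster. That cluster contributes at least $N(-\frac12+\theta-2\theta^2)$, and the others together contribute at least $-2\theta^2N$. Hence

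$$\mathcal H\ge N\big(-\tfrac12+\theta-4\theta^2\big).$$

This is at least $-N/2$ for $\theta\le1/8$, and at least $-N/2+N/16$ for $\theta=1/8$. For $\alpha=1$ the initial state has prior probability $1/N$. Therefore

$$\pi(\theta=1/8)/\pi(P_0)\le Ne^{-N/(16T)}.$$

The size of a largest cluster changes by at most one per update, and a union bound over time completes the proof. □

**Proof of Corollary 1.** Condition on $P_s$ and write $p=p(P_s)$. Since $\gamma_i\in[-1,2]$, the ratio $Np_{iC}/|C|$ lies in $[e^{-3/T},e^{3/T}]$. Hence $Nq_C(i)\le e^{6/T}$.

Put $a_k=(N/K')\,q_{C_k}$ and $r_i=\sum_ka_k(i)$. Then

$$\mathbf Er_i=1,\qquad\operatorname{Var}r_i\le e^{6/T}/K',\qquad\mathbf E\sum_kc(a_k)\le N\mathcal F_T(p).$$

The label probabilities are $a_k'(i)=a_k(i)/r_i$. As $|\gamma_i|\le2$, passing from $a_k$ to $a'_k$ changes $\sum_kc(a_k)$ by at most $2\sum_i|r_i-1|$. The expectation of this quantity is at most $\varepsilon N/2$.

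Now condition on the drawn clusters. Let $z$ be the indicator vector of the objects which receive label $k$, and put $n=\sum_iz_i$ and $\bar n=\sum_ia'_k(i)$. This cluster has cost at most $c(z)+1$, where $c(0)=0$. Since $0\le z^t\mathbf Dz\le n^2$,

$$c(z)\le z^t\mathbf Dz/\bar n+|n-\bar n| .$$

The coordinates of $z$ are independent and $D_{ii}=0$. The right-hand side therefore has expectation at most $c(a'_k)+\sqrt{\bar n}$. Summed over $k$, the additional costs are at most $\sqrt{K'N}+K'$, which is at most $\varepsilon N/2$ for large $N$. Theorem 1 and Eq. (3) complete the proof. □

**Proof of Corollary 2.** Let $\theta_a=\sum_ia_ix_i/\sum_ia_i$ and

$$c(a)=-\sum_ia_i\log\varphi(x_i-\theta_a).$$

This function is homogeneous, and $\gamma_i(q)=-\log\varphi(x_i-\theta_q)$. Axiom 2 holds because all $x_i$ and $\theta_q$ lie in the ball of radius $R$.

For $|C|=n$, the quantity $e^{-g_i(C)}$ is the Gaussian density at $x_i$ with mean $n\theta_{u_C}/(n+\sigma^{-2})$ and covariance $(1+1/(n+\sigma^{-2}))\mathbf I$. Moreover, $e^{-h(\{i\})}$ is the density of $\mathcal N(0,(1+\sigma^2)\mathbf I)$ at $x_i$. This gives Axiom 3, with $L$ depending only on $d,R,\sigma$. Hence Theorem 1 applies.

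For a soft assignment $p$ and a mixture $f=\sum_\nu\lambda_\nu\varphi(\cdot-\theta_\nu)$, consider

$$J(p,f)=\frac1N\sum_{i,\nu}p_{i\nu}\log\frac{p_{i\nu}}{\lambda_\nu\varphi(x_i-\theta_\nu)} .$$

Its minimum over $p$ is $-\frac1N\sum_i\log f(x_i)$. Its minimum over $(\lambda,\theta)$ is $\mathcal F_1(p)$, attained at $\lambda_\nu=\bar p_\nu$ and $\theta_\nu=\theta_{q_\nu}$. It follows that

$$\mathcal F_1^*=\inf_f\Big(-\frac1N\sum_i\log f(x_i)\Big),\qquad-\frac1N\sum_i\log\hat f_P(x_i)\le\mathcal F_1(p(P)).$$

Eq. (8) now gives the claim. □
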